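# The exact cost of switching the control mode of a random network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense directed network can be in a centralized control mode, in which few nodes can serve as drivers, or in a distributed mode, in which most can. Jia et al. asked how few links must be reversed to change the mode. We study this question in the directed configuration model with finite mean degree, under a mild support condition that allows heavy tails. We first prove that the modes are rigid. Even after adversarial changes to $o(N)$ links, the set of possible drivers is within $o(N)$ nodes of one of finitely many explicit sets, one for each global maximum of a potential. At and near any degree distribution for which maxima tie, we then find the minimum number of reversals exactly: with probability exponentially close to one it is half the gap between two Hall deficiencies, suitably rounded. In the static model with identical in- and out-weights and two maxima, each mode has limiting probability $1/2$, and the minimum divided by $\sqrt N$ has an explicit half-normal limit. When two nondegenerate maxima are slightly unbalanced, the minimum divided by $N$ tends to half their difference in height. For arbitrary networks the problem is NP-hard.

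---

The minimum driver sets of a linear network are the sets of nodes left unmatched by its maximum matchings [1]. Jia, Liu, Csóka, Pósfai, Slotine and Barabási [2] discovered that the fraction $n_r$ of redundant nodes, those in no such set, takes two very different values in dense networks with the same degree distribution. They related these values to the solutions of a recursive equation, and proposed that analytic continuation in the mean degree decides which one occurs. They also noticed that a few reversed links can change the mode, more being needed in larger or less symmetric networks. They left open how to find the minimum number.

Jia and Pósfai [3] later argued that the core left by leaf removal decides the mode. Zhang, Zhu and Zhao [4] gave an algorithm that reverses or deletes the in-links of many driver nodes. It works in one direction only and has no optimality guarantee. On the rigorous side, Bordenave, Lelarge and Salez [5] determined the asymptotic *number* of drivers, and Glasgow et al. [6] proved a central limit theorem for the matching number of Erdős–Rényi graphs. Enriquez et al. [7] described the edges that lie in all or in no maximum matchings when the recursion has a unique solution. The result closest to bimodality is by Coja-Oghlan et al. [8]. They proved a two-point law for the frozen variables of a sparse Erdős–Rényi matrix over $\mathbb F_2$, and asked whether matchings behave similarly. None of these works determines the cost of switching.

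Here we determine it for random networks in which modes compete. A lower bound must survive every choice of reversed links, so we classify all nearly optimal Hall sets of the network at once. This classification also identifies the rule that selects the mode, which turns out not to be analytic continuation.

## Results

**Setting.** A network $G$ with $N$ nodes and $L$ links has a bipartite graph $B$, with in-copies $U$ and out-copies $V$. A link $p\to q$ is an edge between $p^{\rm out}$ and $q^{\rm in}$. Let $D(G)\subset U$ be the set of in-copies missed by some maximum matching, so that $n_r=1-|D|/N$. For $S\subset U$ with neighbourhood $\Gamma(S)$, put
$$f(S)=|S|-|\Gamma(S)|.$$
By the Dulmage–Mendelsohn theorem [9], $D$ is the smallest maximizer of $f$. As in coding theory [10], a subset of one side is *stopping* if no vertex has exactly one neighbour in it. The set $D$ is stopping, because removing such a neighbour would not lower $f$.

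Fix a joint law $\pi$ of $(k_{\rm in},k_{\rm out})$, both with finite mean $c$. We assume throughout:

> **(H)** $\pi$ gives positive mass to each of $\{k_{\rm in}=1\}$, $\{k_{\rm out}=1\}$ and $\{k_{\rm in}\ge3,\ k_{\rm out}\ge3\}$.

The network is drawn from the directed configuration model, with loops and repeated links allowed. A degree sequence with empirical law $\pi_N$ is *$\gamma$-close* to $\pi$ if $\sum_{k,l}(1+k+l)|\pi_N(k,l)-\pi(k,l)|\le\gamma$. An event holds *typically* if, for some $\gamma>0$, it has probability at least $1-e^{-\gamma N}$ for every $N\ge1/\gamma$ and every $\gamma$-close degree sequence. A typical statement therefore covers a whole neighbourhood of $\pi$.

Let $G_{\rm in},G_{\rm out}$ be the generating functions of the two degrees, and let $H_{\rm in}=G_{\rm in}'/c$ and $H_{\rm out}=G_{\rm out}'/c$. The equation of [2] is
$$\theta=\varphi(\theta):=1-H_{\rm out}\big(1-H_{\rm in}(\theta)\big).\tag{1}$$
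The potential of [5] is
$$\Phi(\theta)=G_{\rm in}(\theta)+G_{\rm out}\big(1-H_{\rm in}(\theta)\big)+c(1-\theta)H_{\rm in}(\theta)-1 .$$
It satisfies $\Phi'=cH_{\rm in}'\cdot(\varphi-\theta)$. By (H), $0<\varphi(0)<\varphi(1)<1$, so analyticity leaves (1) with finitely many solutions. Let $\theta_1<\dots<\theta_m$ be the global maximizers of $\Phi$ on $[0,1]$, and $\Phi^*$ its maximum. Each $\theta_i$ solves (1) and has $\varphi'(\theta_i)\le1$. Put $x_i=H_{\rm in}(\theta_i)$ and $y_i=1-\theta_i$.

**Rigidity of the modes.** Each edge $e=uv$, with $u\in U$ and $v\in V$, carries a message $a_e$ into $v$ and a message $b_e$ into $u$. They are updated by
$$a_e=\prod_{e'\ni u,\ e'\ne e}(1-b_{e'}),\qquad b_e=\prod_{e'\ni v,\ e'\ne e}(1-a_{e'}).\tag{2}$$
Start from $a\equiv x_i$, $b\equiv y_i$ and perform $r$ parallel updates. Let $O_i^r$ be the set of vertices at which the product of $(1-\text{incoming message})$ exceeds $1/2$. As $i$ increases, $O_i^r\cap U$ grows and $O_i^r\cap V$ shrinks.

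**Theorem 1.** *Assume (H). For every $\delta>0$ and every large enough $r$ there is $\varepsilon>0$ such that the following holds typically. For every network $G'$ obtained from $G$ by adding, deleting or reversing at most $\varepsilon N$ links, there is an $i$ with*
$$\big|D(G')\,\triangle\,(O_i^r\cap U)\big|\le\delta N,\qquad \big|n_r(G')-1+G_{\rm in}(\theta_i)\big|\le\delta .$$
*Here $O_i^r$ is computed in $G$.*

When $m=1$, the theorem gives $n_r\to1-G_{\rm in}(\theta_1)$, and any macroscopic change of $n_r$ costs order $N$ links. The global maximum need not stay on one analytic branch. In Methods we give a family in which both branches are analytic in $c$ on an interval, yet the network passes from one to the other inside it. The continuation rule of [2] is therefore false in general.

**Altering the mode.** Suppose $m\ge2$. Fix $j<m$ and a threshold $t$ with $G_{\rm in}(\theta_j)<t<G_{\rm in}(\theta_{j+1})$. Call a network *distributed* if $|D|>tN$ and *centralized* otherwise. Let $R(G)$ be the least number of links whose reversal changes this mode. Define
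$$\Delta(G)=\max_{S\text{ stopping},\ |S|>tN}f(S)\;-\max_{S\text{ stopping},\ |S|\le tN}f(S).$$
Since $D$ is stopping and lies inside every maximizer of $f$, the network is distributed exactly when $\Delta\ge1$.

**Theorem 2.** *Assume (H) and $m\ge2$. Typically,*
$$R(G)=\Big\lceil \tfrac12\,\big|\Delta(G)-\tfrac12\big|\Big\rceil .\tag{3}$$
*For each $\eta>0$ there is also a randomized polynomial-time algorithm, depending on $\pi$, $t$ and $\eta$, with the following property. Typically, it changes the mode of $G$ using at most $(1+\eta)R(G)$ reversals, with probability at least $1-\eta$.*

Formula (3) has no error term and covers both directions of switching. The algorithm reverses random links that pass a local test.

**Dependence on size and asymmetry.** In the static model [11], node $p$ has positive weights $w_p^{\rm in}$ and $w_p^{\rm out}$, and each family sums to $N$. The $L=\lfloor cN\rfloor$ links are independent, each equal to $p\to q$ with probability $w_p^{\rm out}w_q^{\rm in}/N^2$. We assume that the empirical law of the weights converges to that of a positive pair with means one. Given its degrees, the network is a configuration model, and $\pi$ is mixed Poisson. We call the model *symmetric* if the in-weights are a permutation of the out-weights. In that case write $g(z)=G_{\rm in}(z)=G_{\rm out}(z)=\mathbb E\,e^{-cW(1-z)}$ for $z\le1$, where $W$ is the limiting weight.

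**Theorem 3.** *Assume (H) and $m=2$.*

*(a) In the symmetric static model each mode has probability tending to $1/2$, and $R/\sqrt N$ converges in law to $\sigma|\mathcal N|/2$. Here $\mathcal N$ is standard normal, $\sigma>0$, and*
$$\frac{\sigma^2}{2}=g(\theta_2)-g(\theta_1)-c(1-\theta_2)(\theta_2-\theta_1)-g(2\theta_1-1)-g(2\theta_2-1)+2g(\theta_1+\theta_2-1).\tag{4}$$

*(b) Suppose $\varphi'(\theta_1)<1$ and $\varphi'(\theta_2)<1$. Let $\tilde\pi$ be close enough to $\pi$, and let $\tilde\theta_i$ be the local maximizer of its potential $\tilde\Phi$ near $\theta_i$. If the degree sequences converge to $\tilde\pi$, then in probability*
$$R/N\to\tfrac12\big|\tilde\Phi(\tilde\theta_2)-\tilde\Phi(\tilde\theta_1)\big|.$$

The hypotheses hold for Erdős–Rényi networks with $c>e$. For large $c$ they also hold for the symmetric scale-free static model with any degree exponent above 2 (see Methods). In the Erdős–Rényi case,
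$$\sigma^2=2(\theta_2-\theta_1)\big[1-(\theta_2-\theta_1)-c(1-\theta_2)\big].$$
At $c=4$ this gives $\sigma\approx0.195$. For a million nodes, the limit law then has a mean of about 78 reversals out of four million links.

**Arbitrary networks.** Some assumption on the network is needed for efficient switching.

**Proposition 4.** *For each fixed rational $t\in(0,1)$, computing $R$ is NP-hard on arbitrary networks with loops allowed.*

## Discussion

The results explain the two trends reported in [2]. Near a tie, changing the mode means closing the gap $\Delta$, and a best possible reversal closes it by exactly two. In the symmetric static model the gap is a fluctuation of order $\sqrt N$. An asymmetry that breaks the tie makes it of order $N$.

Several questions remain. The neighbourhood of a tie in which (3) holds is obtained by compactness and is not quantified. Far from a tie we prove only a linear lower bound. The algorithm is optimal up to a factor $1+\eta$, and we do not know whether an exactly optimal set can typically be found in polynomial time. Correlations between the degrees of neighbouring nodes are not covered.

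## Methods

**Local limits and entropy.** Let $T$ be the two-type Galton–Watson tree that is the local limit of $B$. It may be rooted at an in-copy, an out-copy or an edge. We also use local limits $(T,I)$ of graphs with a marked vertex set $I$. The *density* of a vertex set is the sum, over the two sides, of the probability that the root belongs to it. We use mass transport in the following form: the sum of an edge variable over the edges at a root vertex has mean $c$ times its mean at the root edge.

Let $\chi$ be a labelling of the edges by a finite alphabet $\mathcal A$. Write $\mathrm{Ent}_E(\chi)$ for the entropy of the label of the root edge. Write $\mathrm{Ent}_U(\chi)$ and $\mathrm{Ent}_V(\chi)$ for the entropies of the labels around a root vertex, listed in random order, given its degree.

Call a sequence of graphs *generic* if its degree sequences tend to $\pi$, it converges locally to $T$, and every subsequential marked limit $(T,I)$ satisfies
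$$\mathrm{Ent}_U(\chi)+\mathrm{Ent}_V(\chi)\ge c\,\mathrm{Ent}_E(\chi)\tag{5}$$
for all labellings $\chi$ that are measurable, isomorphism-invariant functions of $(T,I)$. Inequalities of this kind are due to Bowen [12] and Backhausz and Szegedy [13].

**Lemma 5.** *If none of the events $\mathcal E_1,\mathcal E_2,\dots$ is typical, there is a generic sequence whose $k$-th term violates $\mathcal E_k$.*

*Proof.* The frequency of a given finite neighbourhood is typically within any given tolerance of its limit. This follows from Azuma's inequality, since exchanging the ends of two edges changes the count by a bounded amount.

Next fix $\mathcal A$ and a cutoff $k_0$. The *profile* of a labelling records the frequencies of the edge labels, and of the label multisets at vertices of each side and each degree up to $k_0$. There are polynomially many profiles. A given profile arises from at most $e^{N(\mathrm{Ent}_U+\mathrm{Ent}_V)}|\mathcal A|^{n_0}$ labellings of half-edges. Here the entropies are the empirical ones over degrees up to $k_0$, and $n_0$ counts the remaining half-edges. The random pairing respects each such labelling with probability at most $N^{O(1)}e^{-L\,\mathrm{Ent}_E}$. So, for each $\eta>0$, typically all labellings satisfy (5) up to the error $\eta+(n_0/N)\log|\mathcal A|$.

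List these countably many typical events. Since $\mathcal E_k$ is not typical, some network with $N\ge k$ and degrees $1/k$-close to $\pi$ satisfies the first $k$ of them and violates $\mathcal E_k$. Along the resulting sequence, (5) holds for local functions $\chi$. It extends to all $\chi$ by approximation, because vertex entropies are dominated by the degree times $\log|\mathcal A|$. ∎

**States on the tree.** A $\{0,1\}$-valued solution of (2) splits the vertices into classes $O$, $M$ and $K$, which receive no message 1, exactly one, and at least two. The edges with $a=b=1$, called *pairs*, form a perfect matching of $M$. All neighbours of $O$ lie in $K$, and every vertex of $K$ has at least two neighbours in $O$.

Call a random solution *recursive* if, given the first $r$ generations behind any message, the messages entering from generation $r$ are independent, with mean $x$ for the $a$'s and $y$ for the $b$'s. Then $\theta=1-y$ solves (1), and $x=H_{\rm in}(\theta)$. The independent sets $J^U=O\cup(M\cap U)$ and $J^V=O\cup(M\cap V)$ both have density
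$$G_{\rm in}(1-y)+G_{\rm out}(1-x)+cxy=1+\Phi(\theta).$$

The first part of the next lemma is the endogeny criterion of Martin and Stasiński [14].

**Lemma 6.** *Let $\theta$ solve (1), with $\varphi'(\theta)\le1$. The iterates of (2) started from $(x,y)$ converge almost surely to a $\{0,1\}$-valued solution. It is the only recursive solution with these means. Almost surely it has no infinite chain of distinct pairs $u_kv_k$ with $u_{k+1}$ adjacent to $v_k$ for all $k$. The same holds with the sides exchanged.*

*Proof.* The iterates are bounded martingales. Let $d_r$ and $d_r'$ be the means of $a(1-a)$ and $b(1-b)$ after $r$ updates. Then
$$d_{r+1}=H_{\rm in}(1-y)-H_{\rm in}(1-y-d_r'),\qquad d_{r+1}'=H_{\rm out}(1-x)-H_{\rm out}(1-x-d_r).$$
By strict convexity, the two-step map sends each $d>0$ to less than $\varphi'(\theta)d\le d$. Hence $d_r\to0$, and the limit is $\{0,1\}$-valued. For any recursive solution with these means, the $r$-th iterate is the conditional mean given $r$ generations. This proves uniqueness.

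The pairs reachable from a given pair as in the statement form a Galton–Watson tree. Its mean offspring is $H_{\rm out}'(1-x)\cdot yH_{\rm in}'(1-y)/y=\varphi'(\theta)\le1$. With positive probability $v$ is a leaf and there is no offspring, so this tree is finite. ∎

Let *state $i$* be the solution $(a^i,b^i)$ belonging to $\theta_i$, with classes $O_i,M_i,K_i$. Put
$$\alpha_e=\#\{i:a_e^i=0\},\qquad\beta_e=\#\{i:b_e^i=1\}.$$
These are independent, and each takes every value in $\{0,\dots,m\}$ with positive probability. By monotonicity in $i$, equation (2) says that $\alpha_e$ is the largest $\beta$ on the other edges at $u$, and $\beta_e$ is the smallest $\alpha$ on the other edges at $v$. An empty maximum is $0$ and an empty minimum is $m$.

The *level* $\ell(u)$ is the largest $\beta$ at $u$, and $\ell(v)$ is the smallest $\alpha$ at $v$. Thus
$$O_i=\{u:\ell(u)<i\}\cup\{v:\ell(v)\ge i\}.$$
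On an edge $e=uv$ we have $\ell(u)=\max(\alpha_e,\beta_e)$ and $\ell(v)=\min(\alpha_e,\beta_e)$.

For $1\le j<m$, *block $j$* consists of the edges with $\alpha=\beta=j$ and their ends. A *pair edge* is an edge with $\alpha<\beta$; it is a pair in the states $\alpha<i\le\beta$. A vertex of level $j$, with $1\le j<m$, lies either on at least two edges of block $j$, or on none of them and on exactly one pair edge.

The label $\tau=(\alpha,\beta)$ gives equality in (5). Indeed, the labels at a vertex are determined by the incoming messages, which are independent. So $\mathrm{Ent}_U(\tau)=c\,\mathrm{Ent}_E(\beta)$ and $\mathrm{Ent}_V(\tau)=c\,\mathrm{Ent}_E(\alpha)$. By the chain rule, every limit along a generic sequence satisfies
$$\mathrm{Ent}_U(\chi\mid\tau)+\mathrm{Ent}_V(\chi\mid\tau)\ge c\,\mathrm{Ent}_E(\chi\mid\tau).\tag{6}$$
The same holds for $\tau=(a,b)$, where $(a,b)$ is any one solution from Lemma 6.

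**A fractional matching that charges every block.** We use the monomer–dimer recursion of [5], observed on $m+1$ scales at once. A related separation of scales, for weighted matchings, appears in [7].

**Lemma 7.** *In a local limit $(T,I)$ with $I$ independent, $I$ has density at most $1+\Phi^*$. If equality holds, then $I$ contains $O_1\cap U$, contains $O_m\cap V$, and contains exactly one end of every block edge and every pair edge.*

*Proof.* For $z>0$, increasing iteration from zero gives a positive finite solution of
$$X_e=\Big(z+\sum_{e'\ni u,\,e'\ne e}1/Y_{e'}\Big)^{-1},\qquad Y_e=z+\sum_{e'\ni v,\,e'\ne e}X_{e'}.$$
Each message is a function of the subtree behind it. The weights $w_e=X_e/(X_e+Y_e)$ form a fractional matching. Its slack $1-\sum w_e$ equals $z/(z+\sum_{e\ni u}1/Y_e)$ at $u$, and $z/(z+\sum_{e\ni v}X_e)$ at $v$.

Set $\lambda_0=z$ and $\lambda_m=1/z$. For $1\le j<m$ fix $t_j\in(x_j,x_{j+1})$, and choose $\lambda_j$ with
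$$\mathbb P(X>\lambda_j)\le t_j\le\mathbb P(X\ge\lambda_j).$$
Let $z\to0$ along a sequence such that $T$, $I$, $w$ and all $(X/\lambda_j,Y/\lambda_j)$ converge jointly in law, with values in $[0,\infty]$. We may also assume $z/\lambda_j\to\zeta_j$ and $z\lambda_j\to\xi_j$.

At each scale, the limit messages satisfy $X=(\xi+\sum1/Y)^{-1}$ and $Y=\zeta+\sum X$, and they keep their branching independence. The slacks are $\xi/(\xi+\sum1/Y)$ and $\zeta/(\zeta+\sum X)$, and $w=X/(X+Y)$, whenever these ratios are determinate.

For an invariant independent set $J$, mass transport gives
$$2-c\,\mathbb Ew-\mathrm{dens}(J)=\sum_{\rm sides}\mathbb E[\text{slack};\ \text{root}\notin J]+c\,\mathbb E[w;\ \text{neither end in }J]\ \ge0.\tag{7}$$

*Every scale yields a state.* Suppose a scale has $\xi=0$ and $\zeta<\infty$. Then $a=1\{X=\infty\}$, $b=1\{Y<\infty\}$ is a recursive solution of (2), with some parameter $\theta$. For its set $J^V$ the right side of (7) vanishes, for three reasons:

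- An in-copy outside $J^V$ receives a finite $Y$, so its slack is zero.
- An out-copy outside $J^V$ receives an infinite $X$, so its slack is zero.
- An edge with neither end in $J^V$ has $a=b=0$. Thus $X<\infty=Y$ and $w=0$.

Hence $1+\Phi(\theta)=2-c\,\mathbb Ew$. Applying (7) to state 1 gives $1+\Phi^*\le2-c\,\mathbb Ew$. So $\theta$ is a global maximizer, $2-c\,\mathbb Ew=1+\Phi^*$, and by Lemma 6 the solution is one of the $m$ states. Symmetrically, if $\zeta=0$ and $\xi<\infty$, then $(1\{X>0\},1\{Y=0\})$ is one of the states.

*The extreme scales.* Scale $0$ has $(\zeta,\xi)=(1,0)$. This already proves the density bound, by (7). Let $i$ be the state it yields. Every vertex of $O_i\cap V$ has positive slack, so by (7) it lies in the set $J^U$ of state $m$. This forces $G_{\rm out}(1-x_i)\le G_{\rm out}(1-x_m)$, and so $i=m$. Symmetrically, scale $m$ yields state $1$, and $O_1\cap U$ has positive slack.

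*The intermediate scales.* Let $1\le j<m$. At scale $0$ we have $\mathbb P(X=\infty)=x_m>t_j$, so $\zeta_j=0$. At scale $m$ we have $\mathbb P(X>0)=x_1<t_j$, so $\xi_j=0$. Thus scale $j$ yields two states. The choice of quantile gives
$$\mathbb P(X=\infty)\le t_j\le\mathbb P(X>0).$$
So $(1\{X=\infty\},1\{Y<\infty\})$ is a state of index at most $j$, and $(1\{X>0\},1\{Y=0\})$ is a state of index at least $j+1$. An edge with $\alpha\le j\le\beta$ therefore has $X>0$ and $Y<\infty$, and hence $w>0$.

This covers all block edges and pair edges when $m\ge2$. When $m=1$, scale $0$ gives $w=1$ on pair edges. The equality case of (7) completes the proof. ∎

**Classification of optimal sets.**

**Lemma 8.** *Let $(T,I)$ be a limit along a generic sequence, with $I$ independent and of density $1+\Phi^*$. Then $O_i\subset I$ for some nonrandom $i$. On each side on which $I$ is stopping, $I$ coincides with $O_i$.*

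*Proof.* Call $u\in U$ *high* if $u\in I$, and $v\in V$ *high* if $v\notin I$. Along every edge, if $u$ is high then so is $v$. By Lemma 7, the converse also holds on block edges and pair edges.

*Each block is entirely high or entirely not high.* Let $\chi$ mark the high edges of block $j$. Let $s$ be the probability that an edge of this block is high, and let $h$ be the binary entropy. For a vertex with $k\ge2$ edges in the block, these edges all have the same label. Let $s'$ be the conditional probability that they are high, given the labels $\tau$ at the vertex. Then (6) and Jensen's inequality give
$$\sum_{\rm sides}\mathbb E[h(s');k\ge2]\ \ge\ c\,\mathbb P(\alpha=\beta=j)\,h(s)\ \ge\ \sum_{\rm sides}\mathbb E\big[\tfrac k2h(s');k\ge2\big].$$
Equality must hold throughout. Equality in Jensen's inequality gives $s'=s$. Since $k\ge3$ has positive probability, $h(s)=0$.

*Each block controls its level.* Suppose block $j$ is high, and let $u$ have level $j$. If $u$ is not in the block, it lies on a pair edge $uv$ with $\alpha<\beta=j$. Then $v$ has another edge $u'v$ with $\alpha=j$ and $\beta<j$, so $\ell(u')=j$. If $u'$ is high, then so is $v$, and then so is $u$. Repeating this step follows a chain of pairs of state $j$. By Lemma 6 the chain ends, necessarily in block $j$. Hence every in-copy of level $j$ lies in $I$.

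Symmetrically, if block $j$ is not high, every out-copy of level $j$ lies in $I$. By Lemma 7, these two statements remain true if we declare index $0$ high and index $m$ not high.

For any $j>j'$, edges with $(\alpha,\beta)=(j,j')$ occur with positive probability. Since $I$ is independent, $j$ cannot be high unless $j'$ is. So the high indices are $0,\dots,i-1$ for some $i$, and $O_i\subset I$.

*Stopping sets.* Now $I$ avoids $K_i$. Suppose $I\cap U$ is stopping and contains $u\in M_i$. The partner of $u$ then has a second neighbour in $I$, which must also lie in $M_i$. Continuing produces an infinite chain of pairs, contrary to Lemma 6. The argument for $V$ is the same. ∎

**Proof of Theorem 1.** An *edit* is the insertion or deletion of one edge. Given $\delta$, take $r$ so large that on $T$, on each side, the product defining $O_i^r$ is within $\delta/8$ of $1_{O_i}$ in $L^1$. Then $O_i^r\triangle O_i$ has density below $\delta/2$.

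We claim that, for some $\varepsilon>0$, the following holds typically.

> **(R)** Let $B'$ be within $\varepsilon N$ edits of $B$, and let $I$ be independent in $B'$ with $|I|\ge(1+\Phi^*-\varepsilon)N$. Then $|O_i^r\setminus I|\le\delta N$ for some $i$. On each side on which $I$ is stopping in $B'$, at most $\delta N$ vertices of $I$ lie outside $O_i^r$.

If not, Lemma 5 gives a generic sequence with counterexamples for $\varepsilon=1/k$. Pass to a subsequence along which the graphs $B$ marked by $I$ converge, and along which the stopping sides are fixed. The edits touch a vanishing fraction of vertices, so the limit set is independent and is stopping on those sides. Its density is $1+\Phi^*$ by Lemma 7. Lemma 8 now gives a contradiction.

For every $\varepsilon'>0$, the following also holds typically.

> **(S)** No independent set of $B$ is larger than $(1+\Phi^*+\varepsilon')N$. For each $i$, there is one of size at least $(1+\Phi^*-\varepsilon')N$ with $|O_i^r\setminus I|\le\delta N$. Moreover $|O_i^r\cap U|$ is within $\delta N$ of $NG_{\rm in}(\theta_i)$.

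The first statement follows from Lemmas 5 and 7. For the second, approximate the set $J^U$ of state $i$ by a local rule, and delete one end of each violated edge. The third is local convergence.

Finally, $D(G')\cup(V\setminus\Gamma(D(G')))$ is a maximum independent set of $B'$, and it is stopping on $U$. A reversal is two edits. Applying (R) and (S), and renaming the constants, proves the theorem. ∎

**Proof of Theorem 2.** Define finite levels by $\ell^r(u)=\#\{i:u\notin O_i^r\}$ and $\ell^r(v)=\#\{i:v\in O_i^r\}$. Fix degree pairs $(k_1,1)$ and $(k_2,l_2)$ in the support of $\pi$, with $k_2,l_2\ge3$. Call a link $p\to q$ *raising* if $p$ has degrees $(k_1,1)$, $q$ has degrees $(k_2,l_2)$, and
$$\ell^r(p^{\rm in})=0,\qquad \ell^r(p^{\rm out})=\ell^r(q^{\rm out})=j .$$
Given the degrees, these three conditions concern independent trees in the local limit. As $r\to\infty$, their probabilities tend to
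$$\theta_1^{k_1},\qquad \theta_{j+1}^{k_2-1}-\theta_j^{k_2-1},\qquad (1-x_j)^{l_2}-(1-x_{j+1})^{l_2},$$
all of which are positive.

Hence there is $\kappa>0$, independent of all large $r$, such that typically $G$ has at least $\kappa N$ raising links. Using block edges with bounded degrees, we may also assume that for each $i<i'$ there are $\kappa N$ disjoint edges between $O_{i'}^r\cap U$ and $O_i^r\cap V$.

Take $\delta<\kappa/5$, small enough that $3\delta$ is less than the distance from $t$ to every $G_{\rm in}(\theta_i)$. Take $r$ and $\varepsilon\le\delta$ as in (R). Put $\varepsilon_1=\varepsilon/20$, and assume (S) with $\varepsilon'=\varepsilon_1/2$. All graphs $B'$ below are within $\varepsilon N/4$ edits of $B$.

*Step 1: two families of optima.* An independent set $I$ of $B'$ has *type* $i$ if $|O_i^r\setminus I|\le2\delta N$. Because of the disjoint edges, it has at most one type. Let $A_+(B')$ and $A_-(B')$ be the largest sizes of independent sets of type $>j$ and of type $\le j$, respectively. Call the sets attaining them *optima*.

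By (S), both sizes are at least $(1+\Phi^*-\varepsilon)N$. By (R), an optimum of type $i$ misses at most $\delta N$ vertices of $O_i^r$. It therefore keeps its type when one or two vertices are changed.

Given two optima $I,I'$ of the same sign, take their union on $U$ and their intersection on $V$, and also the reverse. The two resulting sets are independent, and their sizes sum to $|I|+|I'|$. Their types are the larger and the smaller of the types of $I$ and $I'$. So both are optima, and the optima of each sign form a lattice.

The optimum with the smallest $U$-part is stopping on $U$. Otherwise some $v$ has a unique neighbour $u$ in it, and exchanging $u$ for $v$ gives an optimum with a smaller $U$-part. Its $V$-part consists of all non-neighbours of its $U$-part $S$, so its size is $N+f(S)$. By (R) and (S), a nearly optimal set that is stopping on $U$ has $|S|>tN$ exactly when its type exceeds $j$. Consequently
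$$\Delta=A_+-A_-,\qquad\text{and}\qquad |\Delta(G)|\le\varepsilon_1N .$$

Let $C_\pm(B')$ be the intersection of all optima of the given sign. On each side it agrees with an extreme optimum, which is stopping there. So on that side it differs in at most $2\delta N$ vertices from some $O_i^r$ whose index has the corresponding sign. Hence there is a set $Z(B')$ of at most $8\delta N$ vertices, outside which:

- in-copies of level $0$ lie in $C_-$;
- out-copies of level $j$ lie in $C_-\setminus C_+$.

*Step 2: single edits.* Two rules hold.

(i) Inserting $uv$ lowers $A_\pm$ by one if $u,v\in C_\pm$, and otherwise leaves it unchanged. Indeed, an optimum missing $u$ or $v$ survives, and any optimum can be repaired by removing $u$.

(ii) Deleting the edge at a leaf $v$ raises $A_\pm$ by one if $v\notin C_\pm$, and otherwise leaves it unchanged. Indeed, $v$ can be added to an optimum that misses it. Conversely, if $A_\pm$ rises, removing $v$ from a new optimum gives an old optimum that misses $v$.

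By (i), one edit moves $A_+$ and $A_-$ in the same direction, each by at most one. So a reversal changes $\Delta$ by at most two. This proves the lower bound in (3).

*Step 3: reversals that gain two.* Write $G_F$ and $B_F$ for the result of reversing a set $F$ of links. We claim that, for any $\eta_1>0$ and small enough $\delta$, typically the following holds for all $F$ with $|F|\le\varepsilon_1N$. All but $\eta_1\kappa N$ raising links $e$ lie outside $F$ and satisfy
$$\Delta(G_{F\cup\{e\}})=\Delta(G_F)+2.\tag{8}$$

Let $e$ be $p\to q$. Suppose that neither $p$ nor $q$ is an end of a link in $F$, that $p^{\rm out}\notin Z(B_F)$, and that $p^{\rm in},q^{\rm out}\notin Z(B_F-e)$. By (ii), deleting $e$ raises $A_+$ and leaves $A_-$ unchanged. By (i), inserting $q^{\rm out}p^{\rm in}$ then lowers $A_-$ and leaves $A_+$ unchanged. So (8) holds.

The first two conditions exclude at most $(2k_2\varepsilon_1+8\delta)N$ links. The third needs care, because $Z(B_F-e)$ depends on $e$.

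Generate $G$ in two stages. First sample $B$ with anonymous out-copies. Then assign out-copies to nodes by an independent, uniformly random bijection $\iota$ that preserves out-degrees. Fix $B$, a set $F$ of its edges, and the values of $\iota$ at the ends of the links in $F$. This fixes $B_F$. The rest of $\iota$ is uniform within each out-degree class. The classes $1$ and $l_2$ still have at least $\kappa'N$ members, with $\kappa'>0$ depending only on $\pi$.

For a node $q$ with degrees $(k_2,l_2)$, let $Z_q$ be the union of the sets $Z(B_F-e)$ over the $k_2$ edges $e$ at $q^{\rm in}$. We use $n(n-1)\cdots(n-s+1)\ge(n/3)^s$. The probability that $s$ specified unexposed nodes all have $\iota(q)\in Z_q$ is then at most $(24k_2\delta/\kappa')^s$.

Take $s=\lceil\eta_1\kappa N/(4k_2)\rceil$. Sum over the at most $2^N$ choices of nodes and the at most $2^L$ choices of $F$. For small $\delta$ the total is below $e^{-N}$. The same calculation, applied to $\iota^{-1}(v)$ for the leaves $v\in V$, controls $p^{\rm in}$. This proves the claim.

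Exchanging the two sides gives *lowering* links, with $-2$ in (8). Since $|\Delta(G)|\le\varepsilon_1N$, we can apply (8) or its mirror image repeatedly until the mode changes. This proves (3).

*Step 4: the algorithm.* If $G$ is centralized, repeatedly choose a uniformly random raising link of $G$, and reverse it unless it has already been reversed. Stop when a maximum-matching computation shows that the mode has changed, or after $L$ steps. If $G$ is distributed, use lowering links.

We may assume $\eta\le1/2$. Take $\eta_1=\eta^2/4$, and consider the first $k=\lfloor(1+\eta)R\rfloor$ steps. Each fails to gain two with conditional probability at most $\eta_1$. By Markov's inequality, with probability at least $1-\eta$ the number $n_{\rm f}$ of failures is at most $\eta R/2$. In that case $2n_{\rm f}\le k-R$, and the total gain is at least $2k-4n_{\rm f}\ge2R$. ∎

**Proof of Theorem 3(a).** By (3), it suffices to show that $\Delta/\sqrt N$ converges in law to $\sigma\mathcal N$.

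*A Lipschitz extension.* Consider the graphs within two edits of one that satisfies the events used in Step 1. On this set, $\Delta$ is 1-Lipschitz for the edit distance. For distances up to $3\varepsilon_1N$ this follows from Step 2. For larger distances it follows from $|\Delta|\le\varepsilon_1N+2$. Extend it to a 1-Lipschitz function $\hat\Delta$ on all bipartite multigraphs. Then $\hat\Delta=\Delta$ with probability tending to one.

*The martingale.* Expose the $L$ independent edges in turn. The Doob martingale of $\hat\Delta$ has increments bounded by two. Let $B^k$ be $B$ without its $k$-th edge $uv$. The $k$-th increment is the conditional mean of $\hat\Delta(B^k+uv)-\hat\Delta(B^k)$ given the first $k$ edges, minus its average over $uv$.

By rule (i), with probability tending to one this difference equals
$$1\{u,v\in C_-(B^k)\}-1\{u,v\in C_+(B^k)\}.$$
The edge $uv$ is independent of $B^k$, and the weights are uniformly integrable. We may therefore replace $C_-$ and $C_+$ by the sets $O_1^r$ and $O_2^r$ of $B^k$. The $L^2$ error tends to zero, uniformly in $k$, as $N\to\infty$ and then $\delta\to0$.

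Let $k/L\to s\in(0,1)$, and explore the neighbourhoods of $u$ and $v$ given the first $k-1$ edges. Each unexposed edge leads to a fresh weight-biased vertex. The empirical law of neighbourhoods in the exposed graph converges in probability.

The limit is thus described on two independent weighted trees with weight-biased roots, in which each edge is exposed with probability $s$. Let $\bar a_s^i$ and $\bar b_s^i$ be the conditional probabilities that the two roots lie in $O_i$, given their exposed clusters with weights. These are also the conditional means of the messages $a^i$ and $b^i$, because the offspring laws are mixed Poisson. Letting $\delta\to0$, the conditional variance of the increment converges in probability to $\mathrm{Var}(\bar a_s^1\bar b_s^1-\bar a_s^2\bar b_s^2)$.

The martingale central limit theorem [15] now shows that $(\hat\Delta-\mathbb E\hat\Delta)/\sqrt N$ is asymptotically normal, with variance
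$$\sigma^2=c\int_0^1\mathrm{Var}\big(\bar a_s^1\bar b_s^1-\bar a_s^2\bar b_s^2\big)\,ds .$$
The integrand is continuous, since the states are $L^2$ limits of local functions. It is positive at $s=1$. Hence $\sigma>0$.

By symmetry, $x_1=y_2$ and $x_2=y_1$. Exchanging the sides preserves the law of $B$ and interchanges $A_+$ and $A_-$. So the law of $\hat\Delta$ is asymptotically symmetric, and $\mathbb E\hat\Delta=o(\sqrt N)$.

*The variance.* For $i\le i'$, put $\mu(s)=\mathbb E\,\bar a_s^i\bar a_s^{i'}$ and $\nu(s)=\mathbb E\,\bar b_s^i\bar b_s^{i'}$. These functions are continuous. They have bounded variation, by polarization, since the conditional probabilities are martingales in $s$. Take two trees that share the exposed cluster and are otherwise independent. Poisson thinning gives
$$c\mu=g'(1-y_i-y_{i'}+s\nu),\qquad c\nu=g'(1-x_i-x_{i'}+s\mu).$$
It follows that
$$\Lambda(s)=g(1-y_i-y_{i'}+s\nu)+g(1-x_i-x_{i'}+s\mu)-cs\mu\nu$$
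satisfies $d\Lambda=c\mu\nu\,ds$. At $s=1$ we have $\mu=x_i$ and $\nu=y_{i'}$. Therefore
$$\Sigma_{ii'}:=c\int_0^1\mu\nu\,ds=g(1-y_i)+g(1-x_{i'})-cx_iy_{i'}-g(1-y_i-y_{i'})-g(1-x_i-x_{i'}).$$
Since $x_1y_1=x_2y_2$, we have $\sigma^2=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}$. This is (4). ∎

**Proof of Theorem 3(b).** Formula (3) applies to $\tilde\pi$, because it holds in a neighbourhood of $\pi$. It remains to show that $A_-/N\to1+\tilde\Phi(\tilde\theta_1)$ and $A_+/N\to1+\tilde\Phi(\tilde\theta_2)$.

Fix $i$ and work on the tree of $\tilde\pi$. Drop the tildes, and write $O,M,K$ for the classes that Lemma 6 assigns to $\tilde\theta_i$. The $L^1$ error after $r$ updates depends continuously on the degree law and on $\theta$. So $O\triangle O_i^r$ has density at most $\delta$ when $\tilde\pi$ is close enough to $\pi$. Local approximations of $J^U$ then have type $i$, which gives the lower bounds.

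For the upper bounds, Lemma 5 lets us take a limit $I$ of optima along a generic sequence. The set $O\setminus I$ has density at most $2\delta$, and $I$ contains at most half of $M$. By symmetry between the sides, it suffices to prove
$$\mathrm{dens}(I\cap K\cap U)\le\mathrm{dens}\big((O\setminus I)\cap V\big).\tag{9}$$

Start from $I\cap K\cap U$. In parallel rounds, remove every vertex that is the only remaining neighbour of some vertex of $O$. Each removed vertex spreads a unit of mass equally over these vertices of $O$. They lie outside $I$, and each receives at most one unit in total. So (9) holds if nothing survives.

Let $\chi$ mark the edges from surviving vertices to $O$, and put $\rho=c\,\mathbb P(\chi=1)$. Degrees in $O$ have exponential tails, so $\rho\to0$ uniformly as $\delta\to0$. Marked edges have $(a,b)=(0,1)$, and edges of this kind have density $\rho_0=c(1-x)y$. At an in-copy, either none of these edges is marked, or all are and there are at least two. At an out-copy, the number of marked edges is never one.

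Apply the Gibbs inequality at each vertex, with weight $z$ per marked edge. For small $z>0$ it gives
$$\mathrm{Ent}_U(\chi\mid\tau)\le n_Uz^2+O(z^3)-\rho\log z,\qquad \mathrm{Ent}_V(\chi\mid\tau)\le n_Vz^2+O(z^3)-\rho\log z,$$
where
$$n_U=\tfrac c2H_{\rm in}'(\theta)\,y^2,\qquad n_V=\tfrac c2H_{\rm out}'(1-x)(1-x)^2 .$$
Note that $4n_Un_V=\rho_0^2\varphi'(\theta)$.

Suppose $\rho>0$. Take $z^2=\rho/(2n_U)$ in the first bound and $z^2=\rho/(2n_V)$ in the second. On the other side of (6),
$$c\,\mathrm{Ent}_E(\chi\mid\tau)=\rho_0h(\rho/\rho_0)=\rho\log(\rho_0/\rho)+\rho+O(\rho^2).$$
So (6) becomes
$$0\le\tfrac12\rho\log\varphi'(\theta)+O(\rho^{3/2}),$$
with constants uniform near $\pi$. Since $\varphi'(\theta)$ stays bounded away from one, this is impossible for small $\delta$. Hence $\rho=0$, and (9) follows. ∎

**Examples.** Consider a symmetric static model. Put $\Psi(s)=\mathbb E\,We^{-sW}$, $s=cy$ and $s'=cx$. Equation (1) becomes $s'=c\Psi(s)$, $s=c\Psi(s')$, and $\varphi'=c^2\Psi'(s)\Psi'(s')$. Exchanging $s$ and $s'$ preserves $\Phi$.

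*Erdős–Rényi networks.* For $W=1$ and $c>e$ there are three solutions, and the outer two are the global maximizers [8, Proposition 2.3]. For these, $se^{-s}=s'e^{-s'}$, so the logarithmic mean of $s$ and $s'$ is one. Hence $\varphi'=ss'<1$. The middle solution has $se^s=c$, so $\varphi'=s^2>1$.

*Dense scale-free networks.* Suppose $W$ is bounded away from zero and $\mathbb EW^{1+\omega}<\infty$ for some $\omega\in(0,1]$. This includes the scale-free static model with any exponent above 2. Let $c\to\infty$, and consider a solution with $s\le s'$. Then $s'\to\infty$ and $ss'/c=s'\Psi(s')\to0$, so $\Phi=\mathbb Ee^{-sW}-1+o(1)$. Since $\Phi^*\ge\Phi(1)\ge0$, a global maximizer has $s\to0$.

Any solution with $s\le1$ has $s'\ge c\Psi(1)$, so $s$ is exponentially small in $c$. Moreover $|\Psi'(s)|=O(s^{\omega-1})$ and $|\Psi'(s')|=O(\Psi(s'))=O(s/c)$. Thus $\varphi'=O(cs^\omega)\to0$. Two consecutive solutions cannot both have $\varphi'<1$, so only one solution has $s\le1$. Hence $m=2$, and both maxima are nondegenerate.

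*Failure of analytic continuation.* Take independent mixed Poisson in- and out-degrees with mean $c$ and weight laws $(1-\epsilon)\delta_1+\epsilon\mu$ and $(1-\epsilon)\delta_1+\epsilon\nu$, where
$$\mu=\tfrac1{10}\delta_0+\tfrac9{10}\delta_{10/9},\qquad\nu=\tfrac12\delta_{1/2}+\tfrac12\delta_{3/2}.$$
Fix an interval $[c_1,c_2]\subset(e,\infty)$. For small $\epsilon$, the potential has exactly two local maximizers $\theta_-<\theta_+$ on this interval, each analytic in $c$.

At a solution, $\Phi$ is a stationary value of $G_{\rm in}(1-y)+G_{\rm out}(1-x)+cxy-1$. Therefore
$$\Phi(\theta_+)-\Phi(\theta_-)=\epsilon\,[\psi(s)-\psi(s')]+O(\epsilon^2),\qquad\psi(s)=\int e^{-sw}\,d(\mu-\nu)(w),$$
where $s<1<s'$ are the Erdős–Rényi values. As $c\downarrow e$ both tend to one, and the bracket has the sign of
$$-\psi'(1)=e^{-10/9}-\tfrac14\big(e^{-1/2}+3e^{-3/2}\big)>0 .$$
As $c\to\infty$, the bracket tends to $-1/10$. For suitable $c_1$, $c_2$ and $\epsilon$, Theorem 1 thus places the network on the distributed branch at $c_1$ and on the centralized branch at $c_2$.

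**Proof of Proposition 4.** Take an instance of Set Cover [16] with $n$ elements and $n'$ sets. Represent each element by $3n'+1$ nodes, each with a loop. Represent each set by a directed triangle $p\to q\to q'\to p$, and add a link to $p$ from every node representing one of its elements. This network has a perfect matching.

Add polynomially many isolated nodes, which always lie in $D$, and isolated looped nodes, which never do. Choose their numbers so that $|D|>tN$ means that at least $n(3n'+1)$ of the original nodes lie in $D$.

Reverse $q'\to p$ in the triangles of a cover. Some maximum matching then uses all loops and misses the nodes $p$ of the cover. Replacing the loop at an element node by its link to such a $p$ shows that every element node lies in $D$.

Conversely, suppose that some reversals give $|D|>tN$. Then each element has a representative in $D$. Since $D$ is stopping and this node has a loop, it has a link to some $p\in D$. The triangle of $p$ cannot be intact, for otherwise $p^{\rm in}$ would be the only neighbour of the out-copy of $q'$. So the triangles containing a reversed link form a cover. Hence $R$ equals the size of a smallest cover. ∎
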